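# What Is an Unrelated Model Worth? Optimal Provenance Sets and Species Richness

Claude

*Autonomous unpublished manuscript*

## Abstract

A provenance audit screens a target language model against a pool of candidates, most of which are unrelated to it. Each unrelated candidate is one more suspect to rule out, but its answers also show which agreements with the target are surprising. Existing guarantees do not say which effect is larger. We settle this for the next-token distance in a latent-difficulty model. For every distribution of prompt difficulty, pool size $M$, signal strength $\varepsilon$ and error level $\alpha$, we determine the number of prompts needed to recover the source set, up to a factor depending only on the number of sources. For weak signals it has order $\log(M/\alpha)/(\varepsilon^2(C-1))$, where $C$ is **Chao's species-richness index** of the unrelated models' answers. One procedure attains this complexity without knowing the distribution or $\varepsilon$, and it controls false inclusions at every sample size. In contrast, the Model Provenance Set draws from any pool only the local information of a pool of two. When answer diversity grows as $M^\sigma$, adding suspects lowers the required number of prompts from $\varepsilon^{-2}$ to $\varepsilon^{-(2-\sigma)}\log(1/\varepsilon)$.

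## 1 Introduction

Large language models are repeatedly fine-tuned and redistributed, and each round weakens the evidence linking a model to its ancestors. An auditor with query access can look for what remains by counting how often two models predict the same next token (Nikolic et al., 2025). The Model Provenance Set (MPS) of Qiu et al. (2026) extends this to many candidates. It compares each candidate with the pool average, so it needs no trusted reference models.

However, the role of the pool is not understood. Qiu et al. observe that enlarging it helps in some experiments and hurts in others. Their theory fixes the pool and gives a detectable gap of order $N^{-1/2}$ with $N$ prompts. This leaves a basic question: *can adding innocent suspects make the true source easier to find, and by how much?*

In this paper, we show that it can, and that the gain is measured by the number of different answers the innocent models give or can be inferred to have. The evidence is already in the binary distance matrix that MPS computes. A match shared with few other candidates is worth more than a common one, and the row sums of the matrix show which is which.

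Our contributions are the following:

1. We determine the prompt complexity of provenance set recovery for every difficulty distribution, with matching finite-sample bounds (Theorem 3.3).
2. We give a reference-free procedure that attains it adaptively. Its false-inclusion guarantee needs no separation between sources and unrelated models (Theorems 3.1 and 3.2).
3. We compute the exact local efficiency of MPS, which can be arbitrarily close to zero with three candidates. A Good–Turing reweighting makes it fully efficient (Theorem 4.1).
4. We locate the point at which larger pools begin to help (Corollary 5.1).

## 2 Problem Formulation

This section describes the candidate pool (Section 2.1) and then defines the quantity to be determined (Section 2.2). Earlier work is reviewed in Appendix A.

### 2.1 Definition of the candidate pool

Let $g$ be the target and $f_1,\dots,f_M$ the candidates, identified with their indices. The set $\mathcal M^*$ of sources of $g$ may be empty, and $\mathcal U$ is its complement. On prompt $x_t$, put
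$$A_{i,t}=\mathbf 1\{f_i(x_t)=g(x_t)\},\qquad L_{i,t}=1-A_{i,t}.$$
The auditor observes the next-token distance matrix $L$, with one row per prompt. Each row has an unobserved *chance agreement rate* $p_t\in(0,1]$, whose law $\nu$ satisfies $\nu(\{1\})<1$. The pairs $(p_t,A_{\cdot,t})$, $t\le N$, are i.i.d. We drop $t$ when discussing one row.

**Assumption 2.1 (Unrelated candidates).** *Given $p$, the entries $(A_u)_{u\in\mathcal U}$ are i.i.d. Bernoulli$(p)$ and independent of the source entries.*

This is the de Finetti form of the exchangeability assumed by MPS. Such a representation exists whenever the unrelated entries can be permuted, with the source entries fixed, in pools of every size.

**Assumption 2.2 (Relative gap).** *Every source $i$ satisfies $\Pr(L_i=1\mid p)\le(1-\varepsilon)(1-p)$.*

The sources may depend on one another arbitrarily.

**Example (Retention model).** Each prompt has a random token distribution $\pi$, from which independently trained models draw their answers independently. A derivation step keeps the parent's token with probability $\rho$ and otherwise redraws it from $\pi$. Then Assumption 2.1 holds with $p=\pi(g(x))$, and an ancestor at depth $k$ satisfies Assumption 2.2 with equality and $\varepsilon=\rho^k$.

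### 2.2 Prompt complexity problem

Let $s\ge1$ bound the number of sources, and put $n=M-s$. Throughout, $0<\varepsilon\le1/2$ and $0<\alpha\le1/8$. We assume $M\ge2s+1$, except in Section 4.

**Definition 2.1 (Prompt complexity).** *$N^*$ is the least $N$ for which some procedure based on $L$ has $\Pr(\hat{\mathcal M}=\mathcal M^*)\ge1-\alpha$ under every law that satisfies Assumptions 2.1 and 2.2 with the given $\nu$ and with $|\mathcal M^*|\le s$. The procedure may be randomized and may know $\nu$ and $\varepsilon$.*

**Definition 2.2 (Chao index).** *Put*
$$u_n=\mathbb E(1-p)^n,\quad v_n=\mathbb E[p(1-p)^n],\quad D_n=\mathbb E\frac{1-(1-p)^n}{p},\quad C_n=D_n+\frac{u_n^2}{v_n}.$$

In the retention model, $D_n$ is the expected number of distinct tokens that $n$ unrelated models give on one prompt. If $F_r(m)$ is the expected number of tokens given by exactly $r$ of $m$ such models, then
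$$\frac{u_n^2}{v_n}=\frac{n+2}{n+1}\cdot\frac{F_1(n+1)^2}{2F_2(n+2)}.$$
So $C_n$ is the population form of Chao's (1984) estimate: observed species, plus singletons squared over twice the doubletons.

At finite signal strength, the value of a rare match saturates. Define
$$\Lambda=\frac{\log(n/\alpha)}{\log(1/\alpha)},\qquad \ell(x)=\min\{\log(1+x),\Lambda\},$$
$$J=\underbrace{\varepsilon\,\mathbb E\Big[\big((1-p)-(1-p)^n\big)\,\ell(\varepsilon/p)\Big]}_{J_{\rm seen}}+\underbrace{\varepsilon\,u_n\,\ell(\varepsilon u_n/v_n)}_{J_{\rm unseen}}.\tag{1}$$
By monotone convergence, $J/\varepsilon^2\uparrow C_n-1$ as $\varepsilon\downarrow0$.

## 3 Methodology

We construct the *Rarity-weighted Provenance Set* (RPS). Section 3.1 defines its statistics, Section 3.2 calibrates them, and Section 3.3 assembles the set. Its only inputs are $L$, $s$ and $\alpha$.

### 3.1 Rarity-aware test statistics

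For each candidate $i$, fix a partition of the other candidates into $2s$ blocks, each of size at least $\lfloor(M-1)/(2s)\rfloor$. We compare $i$ with one block $B$ at a time.

Other sources can make an inherited answer look common. We therefore also choose a set $S$ of $s-1$ candidates outside $B\cup\{i\}$ to leave out of the count. Put
$$K_t=\sum_{j\notin S}A_{j,t},\qquad q_t=\frac1{|B|+1}\sum_{j\in B\cup\{i\}}A_{j,t}.$$
The statistic is $T=\sum_t w(K_t)A_{i,t}$. Here $w(0)=0$, and $w$ ranges over the family $\mathcal W$ consisting of
$$w(k)=\mathbf 1\{k=1\}\qquad\text{and}\qquad w(k)=\log(1+2^r/k),\quad r=0,\dots,\lfloor\log_2M\rfloor.$$
The first weight captures $J_{\rm unseen}$, and the others capture $J_{\rm seen}$.

### 3.2 Provenance testing using rare matches

We calibrate $T$ by permuting each row within $B\cup\{i\}$. No simulation is needed, because a Chernoff bound on the permutation p-value suffices:
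$$Q(i,B,S,w)=\inf_{\gamma\ge0}\prod_{t=1}^N Z_t,\qquad Z_t=\frac{1-q_t+q_te^{\gamma w(K_t)}}{e^{\gamma w(K_t)A_{i,t}}}.\tag{2}$$
There are at most $H=2sM^s|\mathcal W|$ such quantities, and each is a one-dimensional convex minimization.

### 3.3 Provenance set construction

Say that $i$ *beats* $B$ if $Q(i,B,S,w)\le\alpha/(2H)$ for some $S$ and $w$. RPS returns
$$\hat{\mathcal M}=\{i:\ i\text{ beats at least }s+1\text{ of its blocks}\}.$$

**Theorem 3.1 (False-inclusion control).** *Under Assumption 2.1, if $|\mathcal M^*|\le s$, then $\Pr(\hat{\mathcal M}\subseteq\mathcal M^*)\ge1-\alpha/2$ for every $N$.*

**Proposition 3.1 (Evidence per prompt).** *Suppose Assumptions 2.1 and 2.2 hold and $|\mathcal M^*|\le s$. For each source $i$ and each of its source-free blocks $B$, there are nonrandom $S,w,\gamma$ such that*
$$\mathbb E\,Z_t^{1/\Lambda}\le1-2^{-15}\frac{J}{s\Lambda}.$$

**Theorem 3.2 (Coverage guarantee).** *There is a universal constant $c_0$ such that, under the same conditions, $\Pr(\mathcal M^*\subseteq\hat{\mathcal M})\ge1-\alpha/2$ whenever $N\ge c_0s^2\log(M/\alpha)/J$.*

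**Theorem 3.3 (Optimal prompt complexity).** *There is a universal constant $c_1$ such that, for all $\nu,M,s,\varepsilon,\alpha$ as in Section 2,*
$$\frac{\log(M/\alpha)}{96\,J}\ \le\ N^*\ \le\ c_1s^2\,\frac{\log(M/\alpha)}{J}.$$
*RPS attains the upper bound.*

**Remark 3.1 (Deep lineages).** For bounded $s$ and all sufficiently small $\varepsilon$,
$$N^*\asymp\frac{\log(M/\alpha)}{\varepsilon^2\,(C_n-1)}.$$
The numerator is the cost of the unrelated models, and $C_n-1$ is their benefit.

Theorem 3.1 protects unrelated models however weak the sources are. Proposition 3.1 shows that each prompt supplies evidence of order $J$, and Theorem 3.2 accumulates it. Theorem 3.3 shows that even an auditor who knows $\nu$ and $\varepsilon$ cannot improve the order. Appendices B.1–B.5 contain the proofs.

## 4 Comparison with MPS

### 4.1 Setup

**Framework.** Here $M\ge2$, $n=M-1$, and there is one source $i$, satisfying Assumption 2.2 with equality.

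Token-MPS centers each row of $L$ over the active candidates and computes the $t$-statistic of each column. It calibrates the smallest statistic with $R$ within-row permutations. If the p-value is at most $\alpha$, it moves that candidate to the output and repeats.

**Gaussian benchmark.** Observe $G\sim\mathcal N(\mu e_i,\mathrm{Id}_M)$. With active set $\mathcal R$, remove the largest coordinate if $(\max_{\mathcal R}G-\bar G_{\mathcal R})/\sqrt{1-1/|\mathcal R|}$ exceeds its $1-\alpha$ quantile under $\mu=0$. Repeat until no removal occurs or one candidate remains. Let $\Gamma(\mu)$ be the law of the ordered list of removals.

**Information.** Given $p$, let $Y\sim\mathrm{Bin}(n-1,p)$. Put
$$a_k=\mathbb E[p(1-p)\mathbf 1\{Y=k\}],\qquad b_k=\mathbb E[(1-p)\mathbf 1\{Y=k\}],\qquad I_n=\sum_{k=0}^{n-1}\frac{b_k^2}{a_k}.\tag{3}$$
A pool of two has $I_1=u_1^2/v_1$.

**Good–Turing weights.** Let $K_t=\sum_jA_{j,t}$, and let $N_k$ count the prompts with $K_t=k$. For observed $k\in\{1,\dots,M-1\}$, set
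$$\hat w(k)=1+\frac{(M-k+1)N_{k-1}}{kN_k}.$$
Set $\hat w(k)=0$ otherwise.

### 4.2 Main results

**MPS uses any pool as if it had two members.**

**Theorem 4.1 (Exact efficiency).** *Fix $M$, $\nu$ and $h>0$. Let $\varepsilon=h/\sqrt N$ and $N,R\to\infty$.*

*(a) The output of Token-MPS converges in law to $\Gamma(h\sqrt{I_1})$.*

*(b) The output of MPS applied to the matrix $(\hat w(K_t)L_{j,t})$ converges in law to $\Gamma(h\sqrt{I_n})$.*

*(c) Consider rules that name at most one candidate, and name one with probability at most $\alpha$ whenever the rows are i.i.d. with an exchangeable law. The first removal in (b) is such a rule. No such rule has a larger limiting probability of naming the source, averaged over its $M$ positions.*

Thus Token-MPS needs $I_n/I_1$ times as many prompts as its reweighted version. The source's first statistic has limiting mean of magnitude $h\sqrt{I_1(1-1/M)}$, which stays bounded in $M$ while the critical value grows.

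**The information is the Chao index, within a factor of three.**

**Proposition 4.1.** *We have $(C_n-1)/3\le I_n\le C_n-1$. For $n\ge2$, we have $I_n>I_1$ unless $p$ is almost surely constant on $\{p<1\}$.*

For uniform $p$, direct integration gives $I_n=\frac{M+1}{M-1}\sum_{k=2}^M\frac1k$. The ratio $I_n/I_1$ is then about $2.85$ at $M=100$.

The loss is unbounded already at $M=3$. In the retention model with token probabilities $(1-\eta,\eta)$, we have $I_1=4\eta(1-\eta)$, whereas $I_2\ge u_2^2/v_2=1/2$. Since $D_2-1=2\eta(1-\eta)$, this example also shows that the unseen-species term cannot be dropped.

**No pool size lets MPS pass the parametric rate.**

**Proposition 4.2.** *There is $c_\nu>0$, depending only on $\nu$, such that Token-MPS has $\Pr(\hat{\mathcal M}=\mathcal M^*)\le3/4$ whenever $N\le c_\nu\varepsilon^{-2}$, for all $M$ and $R$.*

## 5 Discussion

**When larger pools help.** The answer depends on how often the target gives a rare token.

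**Corollary 5.1 (Phase transition).** *Suppose that near zero $\nu$ has a density between two positive multiples of $p^{-\sigma}$, where $\sigma<1$. Put $m=\min(M,1/\varepsilon)$. With constants depending only on $\nu$ and $s$,*
$$N^*\asymp\frac{\log(M/\alpha)}{\varepsilon^2\,\varphi(m)},\qquad\varphi(m)=\begin{cases}1,&\sigma<0,\\ \log m,&\sigma=0,\\ m^\sigma,&\sigma>0.\end{cases}$$

Fix $\alpha$ and enlarge the pool up to size $1/\varepsilon$. For $\sigma<0$ this hurts. For $\sigma=0$ cost and benefit cancel, up to constants. For $\sigma>0$ it helps polynomially, and at $M\asymp1/\varepsilon$,
$$N^*\asymp\varepsilon^{-(2-\sigma)}\log(1/\varepsilon).$$
In the retention model, RPS can then recover an ancestor at depth $(1+o(1))\log N/((2-\sigma)\log(1/\rho))$. By Proposition 4.2, Token-MPS cannot exceed depth $(1+o(1))\log N/(2\log(1/\rho))$.

**Richer observations.** The auditor could also record which candidates agree with one another. In the standard power-law model for tokens, this adds nothing.

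**Proposition 5.1.** *In the retention model, let $\pi$ have Pitman–Yor weights with parameters $0\le\sigma<1$ and $\theta>-\sigma$, and let $\rho$ vary between steps. Then Corollary 5.1 applies with this $\sigma$. Its lower bound also holds for procedures that see, on each prompt, the partition of all $M+1$ models by their answers.*

## 6 Conclusion

The value of unrelated models in a provenance audit is the species richness of their answers. A reference-free procedure can obtain this value, up to constants, from the same matrix that MPS uses, while controlling false inclusions in finite samples.

**Limitations and further work.** The results are theoretical, and we have not measured $\nu$ on real models. Unrelated models of unequal quality or shared family can violate Assumption 2.1, just as they violate the exchangeability behind MPS. Assumption 2.2 requires that some inheritance survive on difficult prompts.

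We count prompts, which equal queries to the target. Under power laws a larger pool increases the total number of model calls, although candidate answers can be reused across audits. The constant $c_1$ is large, the cost of RPS grows as $M^s$, and Theorem 4.1 treats only one source. The sharp dependence on $s$ remains open.

## A Related work

**Model provenance detection.** Nikolic et al. (2025) test next-token agreement against control models. Qiu et al. (2026), the closest work, adapt the elimination scheme of Hansen et al. (2011) and prove asymptotic recovery for a fixed pool. Bruckner (2026) and Wu et al. (2026) study token-level fingerprints empirically. We know of no earlier result determining how the optimal number of prompts depends on the diversity of the pool.

**Rare matches.** Giving rare agreements more weight is an old idea, used for genetic relatedness (Ritland, 1996) and copy detection (Dong et al., 2009). The retention model is Felsenstein's (1981) substitution model with prompt-specific frequencies. The weights $\hat w$ follow Good (1953) and Robbins (1956). Cereda (2015) computes the Pitman–Yor likelihood ratio of a forensic rare match, and Appendix B.10 uses the same calculation. What is new here is the identification of the optimal complexity with Chao's index, and its adaptive attainment when the reference pool itself contains unknown sources.

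**Reference samples and testing.** Dwork et al. (2015) and Haghifam et al. (2025) ask how many trusted reference samples are needed for membership inference against mean estimators. Our lower bound uses a Hellinger affinity with an exponent tuned to unequal error levels, as in Pensia et al. (2024). The Gaussian step in Theorem 4.1(c) is Paulson's (1952) slippage argument.

## B Proofs

### B.1 Preliminaries

We use $Y,a_k,b_k$ from (3) for general $n$. Note that $b_0=u_n$, $a_0=v_n$, and all $a_k>0$.

The function $\ell$ is nondecreasing and concave with $\ell(0)=0$, and $\Lambda\ge1$. Hence
$$\ell(cx)\ge c\,\ell(x)\quad(0\le c\le1),\qquad \frac{x}{1+x}\le\ell(x)\le x.\tag{4}$$

Let $\psi\ge0$ be nonincreasing on $\{1,2,\dots\}$, with $\psi(y)\le2\psi(y+1)$. Given $p$, let $Y'\sim\mathrm{Bin}(n,p)$, which stochastically dominates $Y$. The identity $\frac{np}{k+1}\Pr(Y=k\mid p)=\Pr(Y'=k+1\mid p)$ gives
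$$\mathbb E\Big[\frac{np}{Y+1}\psi(Y+1)\,\Big|\,p\Big]=\mathbb E[\psi(Y');Y'\ge1\mid p]\le2\,\mathbb E[\psi(Y+1)\mid p].\tag{5}$$

### B.2 Proof of Theorem 3.1

Suppose $B\cup\{i\}\subseteq\mathcal U$. Condition on all $q_t$ and all entries outside $B\cup\{i\}$. This fixes the $K_t$, and the $A_{i,t}$ are then independent Bernoulli$(q_t)$.

By Chernoff's inequality, $Q$ is at least the conditional upper tail probability of $T$ at its observed value. Hence $\Pr(Q\le y)\le y$. With probability at least $1-\alpha/2$, no such $Q$ is at most $\alpha/(2H)$. On this event an unrelated candidate beats only blocks containing a source, and there are at most $s$ of those. ∎

### B.3 Proof of Proposition 3.1

Choose $S$ to contain all the other sources. This is possible because $B$ is source-free and the other blocks contain at least $2s-1$ candidates. The count $K$ then involves $i$ and exactly $n$ unrelated candidates, including all of $B$.

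Put $d=|B|+1\ge\max\{2,M/(2s)\}$, $\lambda=1/\Lambda$, and $x(k)=e^{\gamma w(k)}-1$. Writing $x=x(K)$, we have
$$Z=\frac{1+xq}{1+xA_i}.$$
Both choices of $(w,\gamma)$ below satisfy $kx(k)\le d$. Since $q\le K/d$, this gives $xq\le1$.

*Step 1: a general bound.* We have $Z\le1$ when $A_i=1$ and $Z\ge1$ when $A_i=0$. Given $p$, the entry $A_i$ is independent of the unrelated entries. So $\mathbb EZ^\lambda$ is largest when Assumption 2.2 is an equality.

The law is then a mixture. With weight $1-\varepsilon$, the entry $A_i$ is one more Bernoulli$(p)$ variable. With weight $\varepsilon$, it equals 1. Write $\mathbb E_0$ and $\mathbb E_1$ for the two components.

When $A_i=1$, we have $1-q=d^{-1}\sum_{j\in B}(1-A_j)$. Therefore, for any function $F$,
$$\mathbb E_1[(1-q)F(K)]=\tfrac{d-1}{d}\,\mathbb E[(1-p)F(Y+1)],$$
$$\mathbb E_0[q(1-q)F(K)]=\mathbb E_0[A_i(1-q)F(K)]=\tfrac{d-1}{d}\,\mathbb E[p(1-p)F(Y+1)].$$

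Under $\mathbb E_0$, the entry $A_i$ is Bernoulli$(q)$ given $(q,K)$. By (4),
$$\mathbb E_0[Z\mid q,K]=1+\frac{x^2q(1-q)}{1+x}\le1+q(1-q)\,x\,\ell(x).$$
Also $Z^\lambda\le1+\lambda(Z-1)$.

Under $\mathbb E_1$, we have $1/Z=1+\frac{x(1-q)}{1+xq}\ge1+\frac{x(1-q)}2$. Using $1-e^{-y}\ge\frac12\min(1,y)$ and (4),
$$1-Z^\lambda\ge\frac\lambda2\,\ell\Big(\frac{x(1-q)}2\Big)\ge\frac\lambda4(1-q)\,\ell(x).$$

Put $X=x(Y+1)$. Since $\frac12\le\frac{d-1}d\le1$, these bounds combine to give
$$\mathbb EZ^\lambda\le1-\lambda\Delta,\qquad\Delta=\mathbb E\big[(1-p)\,\ell(X)\,(\varepsilon/8-pX)\big].\tag{6}$$

*Step 2: unseen answers.* Take $w(k)=\mathbf 1\{k=1\}$, and choose $\gamma$ so that
$$x(1)=\frac1{16s}\min\{\varepsilon u_n/v_n,\ n\}\le d.$$
Then
$$\Delta=\ell(x(1))\Big(\frac{\varepsilon u_n}8-x(1)v_n\Big)\ge\frac{\varepsilon u_n}{256s}\min\{\ell(\varepsilon u_n/v_n),\ \ell(n)\}.$$
Since $\Lambda\le1+\log n\le2\log(1+n)$, we have $\ell(n)\ge\Lambda/2$. As $\ell\le\Lambda$, it follows that $\Delta\ge J_{\rm unseen}/(512s)$.

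*Step 3: seen answers.* Put $z=\varepsilon n/(64s)\le d$. We can arrange
$$z/(2k)\le x(k)\le z/k\qquad(k\ge1).$$
If $z\ge1$, take $\gamma=1$ and $2^r\in(z/2,z]$. If $z<1$, take $r=0$ and $\gamma=z$, and use $z\log(1+1/k)\le(1+1/k)^z-1\le z/k$.

Let $\psi(y)=\ell(z/y)$ for real $y\ge1$. By (4), it satisfies the hypotheses of (5), and $\psi(Y+1)/2\le\ell(X)\le\psi(Y+1)$. Thus
$$\mathbb E[pX\ell(X)\mid p]\le\frac{2z}n\,\mathbb E[\psi(Y+1)\mid p]\le\frac\varepsilon{32}\,\mathbb E[\psi(Y+1)\mid p].$$
Hence $\Delta\ge\frac\varepsilon{32}\mathbb E[(1-p)\psi(Y+1)]$.

By Markov's inequality, $\Pr(Y\le2np\mid p)\ge1/2$. By (4),
$$\psi(1+2np)=\ell\Big(\frac\varepsilon p\cdot\frac{np}{64s(1+2np)}\Big)\ge\frac{\min(1,np)}{192s}\,\ell(\varepsilon/p).$$
Finally, $\min(1,np)\ge1-(1-p)^{n-1}$. Therefore $\Delta\ge J_{\rm seen}/(12288s)$.

One of the two parts of $J$ is at least $J/2$. So one of the two choices gives $\Delta\ge2^{-15}J/s$ in (6). ∎

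### B.4 Proof of Theorem 3.2

Fix a source $i$ and a source-free block $B$. Take $S,w,\gamma$ from Proposition 3.1. Since $Q\le\prod_tZ_t$, Markov's inequality gives
$$\Pr(i\text{ does not beat }B)\le\exp\Big\{\frac1\Lambda\Big(\log\frac{2H}\alpha-2^{-15}\frac{NJ}s\Big)\Big\}.$$
This is at most $\alpha/(4s^2)$ once
$$2^{-15}NJ/s\ge\log(2H/\alpha)+\Lambda\log(4s^2/\alpha).$$
The right side is $O(s\log(M/\alpha))$, because $\log H=O(s\log M)$ and $\Lambda\log(4s^2/\alpha)\le(1+\log4s^2)\log(n/\alpha)$.

There are at most $2s^2$ pairs $(i,B)$, and each source has at least $2s-(s-1)=s+1$ source-free blocks. A union bound finishes the proof. ∎

### B.5 Proof of Theorem 3.3

The upper bound follows from Theorems 3.1 and 3.2. Rounding $N$ up affects only the constant, since $J\le\varepsilon\Lambda\le\log(M/\alpha)$.

*Reduction to two laws.* Let a fixed set $S_0$ of $s-1$ sources agree with $g$ on every prompt. For each of the other $n+1$ candidates $i$, let $P_i$ be the row law in which $i$ is the last source and Assumption 2.2 is an equality.

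Suppose a procedure succeeds with $N$ prompts, and fix one of these candidates $j$. The events $E_i=\{\hat{\mathcal M}=S_0\cup\{i\}\}$ are disjoint. So some $i\ne j$ has $P_j^N(E_i)\le\alpha/n$, while $P_i^N(E_i^c)\le\alpha$.

Put $\tau=1/(1+\Lambda)\le1/2$ and $\beta=\sum_{\mathbf a}P_i(\mathbf a)^{1-\tau}P_j(\mathbf a)^\tau$, summing over rows. Hölder's inequality on $E_i$ and on its complement gives
$$\beta^N\le(\alpha/n)^\tau+\alpha^{1-\tau}=2\alpha^{1-\tau}\le2\sqrt\alpha\le\alpha^{1/6}.\tag{7}$$

*The affinity.* Rows with $A_i=A_j$ have equal probability under both laws. Now consider rows with $(A_i,A_j)=(1,0)$ and $k$ matches among the other $n-1$ candidates outside $S_0$. They are equally likely under each law. Their total probability is $\xi_k=(1-\varepsilon)a_k+\varepsilon b_k$ under $P_i$ and $\zeta_k=(1-\varepsilon)a_k$ under $P_j$. For $(A_i,A_j)=(0,1)$ the two values are exchanged.

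With $r_k=\zeta_k/\xi_k\le1$, this gives
$$1-\beta=\sum_k\xi_k(1-r_k^{1-\tau})(1-r_k^\tau)\le\sum_k\varepsilon b_k\min\Big\{1,\tau\log\Big(1+\frac{2\varepsilon b_k}{a_k}\Big)\Big\}\le2\tau\sum_k\varepsilon b_k\,\ell\Big(\frac{\varepsilon b_k}{a_k}\Big).$$
The $k=0$ term of the last sum is $J_{\rm unseen}$.

For $k\ge1$, consider the probability measure proportional to $(1-p)\mathbf 1\{Y=k\}$. Under it, $p$ has mean $a_k/b_k$, so $p\le2a_k/b_k$ with probability at least $1/2$. By (4),
$$b_k\,\ell(\varepsilon b_k/a_k)\le4\,\mathbb E[(1-p)\mathbf 1\{Y=k\}\,\ell(\varepsilon/p)].$$
Since $(1-p)\Pr(Y\ge1\mid p)=(1-p)-(1-p)^n$, these terms contribute at most $4J_{\rm seen}$. Hence $1-\beta\le8\tau J$.

*Conclusion.* The laws $P_i$ and $P_j$ share a mixture component of weight $1-\varepsilon$, so $\beta\ge1/2$. Therefore $\log(1/\beta)\le2(1-\beta)\le16\tau J$. By (7) and $n\ge M/2$,
$$N\ge\frac{(1+\Lambda)\log(1/\alpha)}{96J}=\frac{\log(n/\alpha^2)}{96J}\ge\frac{\log(M/\alpha)}{96J}.\qquad∎$$

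### B.6 Proof of Theorem 4.1

*Parts (a) and (b).* Fix a positive weight $w$ on $\{1,\dots,M-1\}$. Its values at $0$ and $M$ are irrelevant, since constant rows vanish after centering. Put
$$\delta=\sum_kw(k+1)b_k,\qquad V=\sum_kw(k+1)^2a_k.$$
For $j\ne i$, the row probabilities in B.5 give
$$\mathbb E[w(K)(A_i-A_j)]=\varepsilon\delta,\qquad\mathbb E[w(K)^2(A_i-A_j)^2]\to2V.$$
By symmetry, the bounded vector $w(K)(A-\bar A\mathbf 1)$ has mean $\varepsilon\delta(e_i-\mathbf 1/M)$. Its covariance tends to $V(\mathrm{Id}-\mathbf 1\mathbf 1^\top/M)$. The central limit theorem gives
$$(NV)^{-1/2}\sum_tw(K_t)(A_{\cdot,t}-\bar A_t\mathbf 1)\Rightarrow G-\bar G\mathbf 1,\qquad\text{with }\mu=h\delta/\sqrt V.$$

On an active set $\mathcal R$, the sample variance of each centered column tends to $V(1-1/|\mathcal R|)$. So the $t$-statistics converge, jointly over all $\mathcal R$, to the negatives of their Gaussian counterparts.

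Given the data, rows that are permuted and centered within $\mathcal R$ are independent, bounded and of mean zero. Their average covariance tends in probability to $V(\mathrm{Id}-\mathbf 1\mathbf 1^\top/|\mathcal R|)$. By the conditional central limit theorem and law of large numbers, the permutation law tends to the null law of the Gaussian statistic.

That law is continuous, and $R\to\infty$, so the p-values also converge jointly. In the limit, almost surely no two coordinates tie and no p-value equals $\alpha$. The output therefore converges to $\Gamma(h\delta/\sqrt V)$. Taking $w\equiv1$ gives $\delta=u_1$ and $V=v_1$, which proves (a).

For (b), put $m_k=\mathbb E[p^k(1-p)^{M-k}]$. Since $N_k/N\to\binom Mkm_k$ in probability,
$$\hat w(k)\to w_*(k):=1+m_{k-1}/m_k=b_{k-1}/a_{k-1}\qquad(1\le k\le M-1).$$
For $w_*$ we have $\delta=V=I_n$. Replacing $w_*$ by $\hat w$ changes none of the limits. Indeed, for each $k$, the sum of the centered rows with $K_t=k$ is $O_p(\sqrt N)$, both before and after permutation.

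*Part (c).* The weights depend only on row sums, so they preserve within-row exchangeability. The first test therefore has level $\alpha$.

Extend $w_*(k)=1+m_{k-1}/m_k$ to $k=M$, and put $w_*(0)=0$. A row has probability $m_K[1-\varepsilon+\varepsilon A_iw_*(K)]$ under $P_i$. The law $\bar P=M^{-1}\sum_iP_i$ is exchangeable, and
$$\frac{dP_i}{d\bar P}-1=\frac{\varepsilon\,w_*(K)(A_i-\bar A)}{1-\varepsilon+\varepsilon\,w_*(K)\bar A}.$$
This variable has mean zero under $\bar P$ and equals $\varepsilon w_*(K)(A_i-\bar A)+O(\varepsilon^2)$.

Let $\mathcal L_i=dP_i^N/d\bar P^N$ and $\mu=h\sqrt{I_n}$. Taylor expansion and the central limit theorem give, jointly in $i$ under $\bar P^N$,
$$\mathcal L_i\Rightarrow\mathcal L_i^\infty=\exp\{\mu(G^0_i-\bar G^0)-\tfrac12\mu^2(1-1/M)\},$$
where $G^0$ is standard normal. The $\mathcal L_i$ and their limits are nonnegative with mean one, so the $\mathcal L_i$ are uniformly integrable.

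For any $\kappa>0$, every rule in the stated class satisfies
$$\sum_iP_i^N(\text{name }i)\le\kappa\alpha+\mathbb E_{\bar P^N}\big(\max_i\mathcal L_i-\kappa\big)_+.$$
Choose $\kappa$ with $\Pr(\max_i\mathcal L_i^\infty>\kappa)=\alpha$. This event is the first rejection of the Gaussian procedure. The right side tends to $\mathbb E[\max_i\mathcal L_i^\infty;\ \max_i\mathcal L_i^\infty>\kappa]$.

By a change of measure, this limit is $M$ times the probability that the source is removed first under $\Gamma(\mu)$. By (b), reweighted MPS attains it. ∎

### B.7 Proof of Proposition 4.1

The $k=0$ term of $I_n$ is $u_n^2/v_n$. By Cauchy–Schwarz, $b_k^2/a_k\le\mathbb E[\frac{1-p}p\mathbf 1\{Y=k\}]$. Summing over $k\ge1$ gives $D_n-1$, so $I_n\le C_n-1$.

Now take $\omega_k=n/(k+1)$. Then
$$\sum_k\omega_kb_k=\mathbb E\Big[\frac{1-p}p\big(1-(1-p)^n\big)\Big]=D_{n+1}-1\ge D_n-1.$$
Inequality (5) with $\psi(y)=n/y$ gives $\sum_k\omega_k^2a_k\le2\sum_k\omega_kb_k$. By Cauchy–Schwarz,
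$$I_n\ge\frac{(\sum_k\omega_kb_k)^2}{\sum_k\omega_k^2a_k}\ge\frac{D_n-1}2.$$
Together with $I_n\ge u_n^2/v_n$, this yields $C_n-1\le3I_n$.

Taking $\omega\equiv1$ instead gives $I_n\ge I_1$, with equality only if $b_k/a_k$ is constant. For $n\ge2$ this forces $m_1^2=m_0m_2$. By the equality case of Cauchy–Schwarz, $p/(1-p)$ is then constant on $\{p<1\}$. ∎

### B.8 Proof of Proposition 4.2

The centered column means sum to zero, so the first candidate removed has mean distance at most the pool average. Exact recovery therefore requires
$$W=\sum_t\Big(A_{i,t}-\frac1n\sum_{u\in\mathcal U}A_{u,t}\Big)\ge0.$$
The summands are i.i.d. in $[-1,1]$. Their mean is at most $\varepsilon$, and their variance is at least $\mathbb E\operatorname{Var}(A_i\mid p)\ge v_1/2$. The Berry–Esseen theorem gives
$$\Pr(W\ge0)\le\Phi\big(\varepsilon\sqrt{2N/v_1}\big)+O\big((Nv_1)^{-1/2}\big),$$
with a universal implied constant. This is at most $3/4$ if $N\ge N_0(\nu)$ and $N\varepsilon^2\le c_\nu$, for small enough $c_\nu$.

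If $N<N_0$, decrease $c_\nu$ so that $N\varepsilon\le\sqrt{N_0c_\nu}\le1/4$. The data are then within total variation $1/4$ of the law with no source. Under that law, MPS returns a nonempty set with probability at most $\alpha$. So exact recovery has probability at most $3/8$. ∎

### B.9 Proof of Corollary 5.1

Let the density bounds hold on $(0,p_0]$, with $p_0\le1/2$. Since $n\asymp M$, we may take $m=\min(n,1/\varepsilon)\ge2$. For $n\ge2$ we have $1-(1-p)^{n-1}\asymp\min(1,np)$, so
$$J_{\rm seen}/\varepsilon\asymp\mathbb E[(1-p)\min(1,np)\,\ell(\varepsilon/p)].$$

On $p\ge p_0/m$, the integrand has order $\varepsilon(1-p)/p$. This range contributes order $\varepsilon\varphi(m)$.

The range $p<p_0/m$ contributes $O(\varepsilon m^\sigma)$. If $m=n$, this holds because the integrand is at most $n\varepsilon$. If $m=1/\varepsilon$, it follows from
$$\int_0^\varepsilon\log(1+\varepsilon/p)\,p^{-\sigma}\,dp=O(\varepsilon^{1-\sigma}).$$

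Finally, $u_n\asymp n^{\sigma-1}$ and $v_n\asymp n^{\sigma-2}$. Hence
$$J_{\rm unseen}/\varepsilon=O\big(n^{\sigma-1}\log(1+\varepsilon n)\big)=O(\varepsilon m^\sigma).$$
Since $m^\sigma=O(\varphi(m))$, we obtain $J\asymp\varepsilon^2\varphi(m)$. Now apply Theorem 3.3. ∎

### B.10 Proof of Proposition 5.1

We use two facts about Pitman–Yor weights (Pitman, 2006, Chapter 3). The size-biased weight $p$ has law Beta$(1-\sigma,\theta+\sigma)$, so Corollary 5.1 applies. Also, given the partition of $n+1$ independent draws, a further draw joins a given class of size $K$ with probability $(K-\sigma)/(\theta+n+1)$.

The law $P_i$ of B.5 is realized by a chain from $f_i$ through $S_0$ to $g$. Its first step has retention probability $\varepsilon$, and later steps have retention probability one. The members of $S_0$ always share the class of $g$ and can be ignored.

Let $K$ count the other candidates in that class. Relative to independent answers, the partition of the remaining models has likelihood ratio $1-\varepsilon$ if $A_i=0$. If $A_i=1$, the ratio is
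$$1-\varepsilon+\varepsilon\,\frac{\theta+n+1}{K-\sigma}.$$
This is a function of the row of $L$. So $L$ is sufficient for the family $(P_i^N)$, and the lower bound of B.5 applies to procedures that see the partitions. ∎
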